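\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dnl}{D^N_{\mathrm{nl}}}

\begin{document}
\title{Tightness of the Cut-Set Distortion Bound in Gaussian Sensor Networks and the Cost of Not Listening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ sensors takes noiseless samples of a Gaussian process and conveys the process to a collector over a cooperative multiple access channel with bounded positive gains. Liu and Ulukus showed that the cut-set bound on the distortion has the right order if the eigenvalues decay polynomially, the eigenfunctions are regular, and the autocorrelation is Lipschitz of order $\alpha>1/2$. We show that, for sum power at least $N^{-1/2+\epsilon}$, the bound is attained up to a constant factor and a sampling error for every continuous autocorrelation. For polynomial power, infinite rank and any $\alpha>0$, the ratio to the bound is asymptotically at most $1.47$. Our scheme uses long blocks and sensors that listen to one another, and we prove that neither can be given up. For each $\alpha<1/2$ there are finite-rank processes for which, at constant total or per-sensor power, the best code without listening loses a factor $(\log N)^{\Theta(1)}$, and every fixed block length loses a power of $N$. For finite rank exceeding the number of channel uses per realization, the first loss disappears when $\alpha>1/2$.
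\end{abstract}

\section{Introduction}
Sensors that are packed densely into a fixed region see strongly correlated data, and they can also overhear each other. Both facts help them to act as a single antenna array. In this paper, we ask how close $N$ sensors with sum power $P(N)$ can come to an ideal array that knows the sensed process $S(t)$ exactly. The distortion $D_l^N$ of that array is the cut-set lower bound on the minimum achievable expected distortion $D^N$.

Liu and Ulukus \cite{LU,LUlong} established this bound for all Gaussian processes. They matched its order for $P(N)\ge N^{-1/2+\epsilon}$, up to a nearly exponential ceiling, under three conditions: eigenvalues of order $k^{-x}$, an autocorrelation that is Lipschitz of order $\alpha>1/2$, and regular eigenfunctions. Their scheme follows distributed source coding with the amplify-and-forward method of \cite{GV}, and so uses at most half of the capacity of the array. Polynomial eigenvalue decay turns this into a constant factor in distortion. For $\lambda_k=e^{-k}$, however, their scheme has distortion at least $(D_l^N)^{1/\sqrt2+o(1)}$, and for finite rank at least of order $(D_l^N)^{1/2}$. We close this gap with no condition on the eigenvalues.

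Kashyap et al.\ \cite{KLXL} showed that, at fixed distortion, the rate penalty for distributed compression of a Gaussian field stays bounded as the sensors become dense. Here the distortion tends to zero, and the main difficulty is to obtain the beamforming gain.

Lapidoth and Tinguely \cite{LT} used maximal correlation to limit the coherent power of two encoders that do not cooperate. We apply their idea to each Hermite degree separately. This shows that the coherent signal from a rough field is a smooth function of the source. That smoothness limits analog codes is an observation of Ziv \cite{Ziv}, made for bandwidth expansion. We need a statement for bandwidth compression that is uniform in the block length.

Floor et al.\ \cite{Floor} designed zero-delay codes that nest quantized and analog signals on a multiple access channel. Our codes without listening use nesting of this kind. Our main scheme uses Wyner--Ziv binning \cite{WZ}, coherent transmission of common information \cite{CES}, and the fact that a short public message lets correlated terminals agree on a much longer one \cite{AC}.

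We first prove lower bounds that exceed $D_l^N$ by unbounded factors, for certain finite-rank processes with $\alpha<1/2$, when either listening or long blocks are forbidden (Theorem~\ref{thm:lower}). We then allow both and take $P(N)\ge N^{-1/2+\epsilon}$. Apart from the sampling error, $D_l^N$ can then be improved by at most a constant factor for any Gaussian process with continuous autocorrelation (Theorem~\ref{thm:all}). For Lipschitz processes of infinite rank and polynomial power, the factor is asymptotically at most $1.47$, and it is $1$ for exponentially decaying eigenvalues (Theorem~\ref{thm:holder}). Finally, for power bounded away from zero, we show that the cost of not listening in Theorem~\ref{thm:lower} has its threshold at $\alpha=1/2$ (Theorem~\ref{thm:nl}).

\section{System Model}
We use the model of \cite{LU} on the unit interval. The process $S(t)$ is zero-mean Gaussian with a continuous autocorrelation $\Gamma(t,s)\not\equiv0$ and Karhunen--Lo\`eve eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Sensor $i$ observes $S_i=S(t_i)$, $t_i=(i-1)/(N-1)$, in each of $n$ independent realizations. The channel
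\begin{align}
Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i,\qquad i=0,1,\dots,N
\end{align}
is then used $nK$ times, where $K$ is a fixed positive integer and node $0$ is the collector. The noises are independent standard Gaussians. The gains are known and lie in a fixed interval $[h_l,h_u]$ with $0<h_l\le1$.

Each input is a function of the samples and the past received signals of its node. The expected sum power of the sensors, averaged over the block, is at most $P=P(N)$. The distortion is $\E\int_0^1(S(t)-\hat S(t))^2dt$, averaged over the realizations. We consider its infimum over three sets of codes:
\begin{itemize}
\item $D^N$, over all codes of all block lengths;
\item $D_n^N$, over all codes of block length $n$;
\item $\Dnl$, over codes of all block lengths \emph{without listening}, in which the inputs of a sensor depend only on its samples.
\end{itemize}

Put $\rho=NP$ and $L=\log\rho$, and assume throughout that $\rho\to\infty$. The lower bound of \cite{LU} is $D^N\ge D_l^N=D_p(C_u^N)$, where
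\begin{align}
C_u^N=\frac K2\log\Big(1+P\sum_i h_{i0}^2\Big)=\frac K2L+O(1)
\end{align}
and $D_p(R)=\sum_k\min(\theta,\lambda_k)$ at the water level $\theta$ for which $R=\frac12\sum_k\log^+(\lambda_k/\theta)$.

Logarithms are natural, and matrix norms are Frobenius norms. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $N$ or on the code, and they depend on $n$ only when $n$ is declared fixed.

\section{The Classes of Gaussian Random Processes}
For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of processes whose autocorrelation is Lipschitz of order $\alpha$. This is condition 2 of \cite{LU} without the requirement $\alpha>1/2$. It implies $\E(S(t)-S(s))^2\le C|t-s|^\alpha$.

The \emph{rank} of a process is the number of its nonzero eigenvalues. A process of finite rank $r$ has the form $S(t)=\langle a(t),G\rangle$, where $G$ is standard Gaussian in $\mathbb R^r$ and the vectors $a(t)$ span $\mathbb R^r$. It is in $\mathcal H_\alpha$ exactly when $\|a(t)-a(s)\|\le C|t-s|^\alpha$. Estimating $S$ and estimating $G$ are equivalent up to constant factors, and
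\begin{align}
D_l^N=\Theta(\rho^{-K/r}). \label{eq:finite}
\end{align}

Let $\mathcal B_\alpha\subset\mathcal H_\alpha$ be the set of finite-rank processes with $\Gamma(t,t)=1$, $\Gamma(t,s)\ge0$ and
\begin{align}
c|t-s|^\alpha\le\|a(t)-a(s)\|\le C|t-s|^\alpha. \label{eq:snow}
\end{align}
For every $\alpha<1$, this class contains processes of arbitrarily large rank. Indeed, Assouad's theorem \cite{Assouad} gives a curve $a_0(t)$ in some finite-dimensional Euclidean space that satisfies (\ref{eq:snow}). Let $v(t)=(\Lambda,t,\dots,t^j,a_0(t))$, with $\Lambda$ so large that all inner products are positive, and let $a=v/\|v\|$. Radial projection is bi-Lipschitz on bounded subsets of the hyperplane with first coordinate $\Lambda$. Hence $a$ satisfies (\ref{eq:snow}), and its span has dimension greater than $j$.

\section{Lower Bounds on the Minimum Achievable Expected Distortion}
\begin{Theo}\label{thm:lower}
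Let $S\in\mathcal B_\alpha$ with $\alpha<1/2$ and rank $r>K$. Suppose that $\rho\le N^p$ for some $p<r/K$, and put
\begin{align}
\sigma=\min\Big(2,\frac1{2\alpha},\frac rK,\frac r{pK}\Big)>1.
\end{align}
(a) For every $\beta<\frac Kr(1-\frac1\sigma)$ and all large $N$,
\begin{align}
\Dnl\ge D_l^N(\log\rho)^{\beta}.
\end{align}
(b) For every fixed $n$ there is $\beta_n>0$ such that, for all large $N$,
\begin{align}
D_n^N\ge D_l^N\rho^{\beta_n}.
\end{align}
\end{Theo}

Part (b) allows cooperation and feedback. When $r>2K$, the theorem covers both $P=P_{\rm tot}$ and $P=NP_{\rm ind}$.

The proof rests on a dichotomy for the received signal, which we show to be a smooth function of the source. If its derivative has small rank, the signal cannot fill the channel. If its derivative has large rank, the signal spends capacity on details finer than the target distortion.

\subsection{Smoothness of the Received Signal}
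Put $\delta=\rho^{-K/r}$. The choice of $\sigma$ gives
\begin{align}
\delta^\sigma\ge\max(1/N,1/\rho). \label{eq:delta}
\end{align}
In this section, $G\in\mathbb R^{nr}$ collects all $n$ realizations. Let $k=nK$ in case (a) and $k=1$ in case (b). In both cases, the vector $X_i\in\mathbb R^k$ of the first $k$ inputs of sensor $i$ depends only on its samples, and $\sum_i\E\|X_i\|^2\le CkP$. After scaling, the first $k$ outputs at the collector are
\begin{align}
Y=F(G)+\rho^{-1/2}Z,\qquad F=\rho^{-1/2}\sum_ih_{i0}X_i.
\end{align}
Let $F_d$ be the component of $F$ of Hermite degree $d$, and let $e_d=\E\|F_d\|^2$. The facts we use about Hermite expansions can be found in \cite{Janson}.

\begin{Lem}\label{lem:sob}
We have $\sum_{d\ge1}\min(d,1/\delta)^\sigma e_d\le Ck$.
\end{Lem}
\begin{IEEEproof}
Let $X_{i,d}$ be the degree-$d$ component of $X_i$, and let $x_{i,d}^2=\E\|X_{i,d}\|^2$. Mehler's formula gives
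\begin{align*}
|\E\langle X_{i,d},X_{j,d}\rangle|\le\Gamma(t_i,t_j)^dx_{i,d}x_{j,d}.
\end{align*}
By (\ref{eq:snow}), $\Gamma(t_i,t_j)\le\exp(-c(|i-j|/N)^{2\alpha})$. Together with (\ref{eq:delta}), this yields
\begin{align*}
\sum_j\Gamma(t_i,t_j)^d\le1+CNd^{-\frac1{2\alpha}}\le CN\min(d,1/\delta)^{-\sigma}.
\end{align*}
Hence $\min(d,1/\delta)^\sigma e_d\le CP^{-1}\sum_ix_{i,d}^2$. Now sum over $d$.
\end{IEEEproof}

Let $B$ be a standard Brownian motion in $\mathbb R^{nr}$ with $B(1)=G$, independent of the channel noises. For $0<u<1$, put $A_u=B(1-u)$ and $W_u=(G-A_u)/\sqrt u$. Then $W_u$ is standard Gaussian and independent of $A_u$. Define $J_u=u^{-1/2}\E[FW_u^T|A_u]$, and write
\begin{align}
F=\E[F|A_u]+\sqrt u\,J_uW_u+\Xi_u. \label{eq:lin}
\end{align}
Given $A_u$, the remainder $\Xi_u$ has mean zero and is uncorrelated with $W_u$.

\begin{Lem}\label{lem:lin}
We have $\E\|J_\delta\|^2\le Ck$ and, for $\delta\le u<1$,
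\begin{align*}
\E\|\Xi_u\|^2\le Cku^\sigma,\qquad \E\|J_u-J_\delta\|^2\le Cku^{\sigma-1}.
\end{align*}
\end{Lem}
\begin{IEEEproof}
The part of $F_d$ of degree $j$ in $W_u$ has energy $\binom dju^j(1-u)^{d-j}e_d$. The terms with $j\ge2$ add up to at most
\begin{align*}
\min(1,du)^2e_d\le u^\sigma\min(d,1/\delta)^\sigma e_d,
\end{align*}
so Lemma~\ref{lem:sob} bounds $\Xi_u$. The terms with $j=1$ give $\E\|J_u\|^2=\sum_dd(1-u)^{d-1}e_d$. Since $d(1-\delta)^{d-1}\le\min(d,1/\delta)$, this bounds $J_\delta$.

For polynomial $F$ we have $J_u=\E[\nabla F(G)|A_u]$, so $J_u=\E[J_\delta|A_u]$. The latter identity extends to all $F$ by $L^2$ approximation. Therefore
\begin{align*}
\E\|J_u-J_\delta\|^2=\sum_dd\big[(1-\delta)^{d-1}-(1-u)^{d-1}\big]e_d.
\end{align*}
The coefficient of $e_d$ is at most $d^2u$ if $d\le1/u$, and at most $\min(d,1/\delta)$ if $d>1/u$. In each case it is at most $u^{\sigma-1}\min(d,1/\delta)^\sigma$.
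\end{IEEEproof}

\subsection{The Class of Gaussian Random Processes in $\mathcal B_\alpha$}
Fix $u\in[\delta,1/2]$ and put $\eta=u^{(\sigma-1)/2}$. Let $q$ be the number of singular values of $J_\delta$ that exceed $\eta$. It is a function of $A_\delta$.

\begin{Lem}\label{lem:small}
If $\E q\le ku^\sigma$, then
\begin{align*}
I(G;Y)\le\frac k2\Big(L-(\sigma-1)\log\frac1u+C\Big).
\end{align*}
\end{Lem}
\begin{IEEEproof}
Let $Y^*=F+\eta Z$. The squared correlation between $A_u$ and $G$ is $1-u$. The Gaussian strong data processing inequality (see \cite{EC}; it follows from the conditional entropy power inequality) states that $I(A_u;Y^*)\le(1-u)I(G;Y^*)$. Thus
\begin{align*}
uI(G;Y^*)&\le I(G;Y^*|A_u)\\
&\le\tfrac12\E\log\det\big(I+\eta^{-2}\Cov(F|A_u)\big).
\end{align*}
Write $J_u=J'+J''$, where $J'$ is the part of $J_\delta$ that belongs to its $q$ largest singular values. By Lemma~\ref{lem:lin}, $\E\|J''\|^2\le Ck\eta^2$. By (\ref{eq:lin}),
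\begin{align*}
\Cov(F|A_u)\preceq2uJ'J'^T+2uJ''J''^T+\Cov(\Xi_u|A_u).
\end{align*}
The last two terms increase the log-determinant by at most $\eta^{-2}$ times their trace, which is at most $Cku$ in expectation. For the first term, $\log(1+x)\le\sqrt x$ gives
\begin{align*}
\log\det(I+2u\eta^{-2}J'J'^T)\le\sqrt{2uq}\,\|J_\delta\|/\eta.
\end{align*}
By the Cauchy--Schwarz inequality, this also has expectation at most $Cku$. Hence $I(G;Y^*)\le Ck$.

Finally, $\eta\ge\rho^{-1/2}$ by (\ref{eq:delta}), so $h(Y)\le h(Y^*)$. It follows that $I(G;Y)\le I(G;Y^*)+k\log(\eta\sqrt\rho)$.
\end{IEEEproof}

\begin{Lem}\label{lem:large}
If $\mathcal E$ is an event of probability $w>0$ that is determined by $A_\delta$, then
\begin{align*}
I(G;Y|A_\delta,\mathcal E)\ge\tfrac12\E[q|\mathcal E]\log\big(w(u/\delta)^{\sigma-1}\big)-Ck.
\end{align*}
\end{Lem}
\begin{IEEEproof}
Fix the value of $A_\delta$, and consider the coordinates of $W_\delta$ along the top $q$ right singular vectors of $J_\delta$. By (\ref{eq:lin}), they can be estimated from $Y$ with total mean squared error at most
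\begin{align*}
v=\E\big[\|\Xi_\delta+\rho^{-1/2}Z\|^2\,\big|\,A_\delta\big]\big/(\delta\eta^2).
\end{align*}
By the Gaussian rate-distortion bound, the information at this value of $A_\delta$ is at least
\begin{align*}
\frac q2\log\frac qv\ge\frac q2\log z-\frac{zv}2
\end{align*}
for every $z>0$. Take $z=w(u/\delta)^{\sigma-1}$. Lemma~\ref{lem:lin} and (\ref{eq:delta}) give $\E[v|\mathcal E]\le Ck/z$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let a code have distortion $D$, and let $\mathbf Y$ denote all $nK$ outputs at the collector. There is an estimate $\hat G(\mathbf Y)$ with $\E\|G-\hat G\|^2\le CnD$. The last $nK-k$ outputs add at most $\frac12(nK-k)L+Cn$ nats to $I(G;Y)$, even with cooperation and feedback. The rate-distortion bound therefore gives
\begin{align}
\frac{nr}2\log\frac D\delta\ge\frac k2L-I(G;Y)-Cn. \label{eq:conv1}
\end{align}

By (\ref{eq:finite}), $D\ge c\delta$, so we also have $\E\|A_\delta-\hat G\|^2\le CnD$. Let $\mathcal E$ be as in Lemma~\ref{lem:large}. Conditioning on $\mathcal E$ multiplies second moments, and the density of $A_\delta$, by at most $1/w$. Hence
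\begin{align*}
I(A_\delta;\mathbf Y|\mathcal E)&\ge\log w-\tfrac{nr}2\log(CD/w),\\
I(G;\mathbf Y|\mathcal E)&\le\tfrac{nK}2\log(C\rho/w).
\end{align*}
Given $\mathcal E$, $A_\delta-G-\mathbf Y$ is a Markov chain. The second information thus exceeds the first by $I(G;\mathbf Y|A_\delta,\mathcal E)$, and
\begin{align}
\frac{nr}2\log\frac D\delta\ge I(G;Y|A_\delta,\mathcal E)-Cn\log\frac ew. \label{eq:conv2}
\end{align}

(a) Take $u=L^{-\gamma/\sigma}$ with $0<\gamma<1$. If $\E q\le ku^\sigma$, then Lemma~\ref{lem:small} and (\ref{eq:conv1}) give
\begin{align*}
\log(D/\delta)\ge\gamma\tfrac Kr(1-\tfrac1\sigma)\log L-C.
\end{align*}
Otherwise, Lemma~\ref{lem:large} and (\ref{eq:conv2}) with $w=1$ give the stronger bound $\log(D/\delta)\ge cL^{1-\gamma}-C$. The constants do not depend on $n$, and $\gamma$ may be taken close to $1$.

(b) Take $u=\delta^\gamma$. If $\E q\le u^\sigma$, then Lemma~\ref{lem:small} and (\ref{eq:conv1}) give $\log(D/\delta)\ge c\gamma L-C$. Otherwise, the event $\mathcal E=\{q=1\}$ has probability $w>\delta^{\gamma\sigma}$, and Lemma~\ref{lem:large} and (\ref{eq:conv2}) give
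\begin{align*}
nr\log(D/\delta)\ge\big[(\sigma-1)(1-\gamma)-C\gamma\big]\log(1/\delta)-C.
\end{align*}
The bracket is positive for small enough $\gamma>0$.
\end{IEEEproof}

\section{Upper Bounds on the Minimum Achievable Expected Distortion}
\subsection{Arbitrary Gaussian Random Processes}
We measure the sampling error by
\begin{align}
\omega_N=\max_{|t-s|\le1/N}\E(S(t)-S(s))^2.
\end{align}

\begin{Theo}\label{thm:all}
Let $P\ge N^{-1/2+\epsilon}$ with $0<\epsilon\le1/2$. If $S$ has finite rank, then $D^N=\Theta(D_l^N)$. If $S$ has infinite rank, then for all large $N$,
\begin{align}
D^N\le C_{K,\epsilon}\,(D_l^N+\omega_N),
\end{align}
where $C_{K,\epsilon}$ depends only on $K$ and $\epsilon$. The collector need not transmit.
\end{Theo}

We first pass to the samples. Let $\Sigma$ be their covariance matrix, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma/N$. These are the eigenvalues of the step process that equals $S_i$ on $[\frac{i-1}N,\frac iN)$. That process is within $\omega_N$ of $S$ in mean square. If $\tilde D(R)$ is its distortion-rate function, the triangle inequality and the trace-norm perturbation bound for eigenvalues give
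\begin{align}
\tilde D(R)^{1/2}&\le D_p(R)^{1/2}+\omega_N^{1/2},\label{eq:step}\\
\sum_k|\mu_k-\lambda_k|&\le C\omega_N^{1/2}\to0. \label{eq:eig}
\end{align}
Likewise, an average distortion $D$ on the samples gives distortion at most $(D^{1/2}+\omega_N^{1/2})^2$ on $S$.

As in \cite{LU}, consider the test channel that adds independent Gaussian noise of variance $N/s$ to each sample. Its distortion and rate are
\begin{align}
D_a(s)&=\sum_k\frac{\mu_k}{1+s\mu_k},\\
R_a(s)&=\frac12\sum_k\log(1+s\mu_k)=\frac12\int_0^sD_a(y)\,dy.
\end{align}
Our scheme sends each quantization index in pieces. After each piece, more sensors can decode the index with the help of their own samples, and they join in sending the next piece.

To count the pieces, let $\xi$ be the vector of estimation errors for the test channel with parameter $y$. Its covariance is $\Sigma(I+y\Sigma/N)^{-1}$. For an integer $\ell\ge1$, put $g_\ell=\lceil Ne^{-\ell}\rceil$, and let $v_i(y,\ell)$ be the $g_\ell$-th smallest of the numbers $\Var(\xi_i|\xi_j)$, $1\le j\le N$. Put $v_i(y,0)=\Var\xi_i$. These quantities are nonincreasing in $y$ and in $\ell$. For a given $s$, define
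\begin{align}
Q(\ell)=\frac1{2N}\int_0^s\sum_iv_i(y,\ell)\,dy\le Q(0)=R_a(s).
\end{align}

\begin{Lem}\label{lem:scheme}
Let $P\ge N^{-1/2+\epsilon}$ and let $N$ be large. Suppose that, for some integer $U\ge1$,
\begin{align}
\max_{0\le\ell<U}\{Q(\ell)+K\ell\}+\frac2\epsilon Q(U)<\frac K2\log(h_l^2\rho)-K. \label{eq:cond}
\end{align}
Then the samples can be conveyed with average distortion arbitrarily close to $D_a(s)$.
\end{Lem}
\begin{IEEEproof}
Every message below is decoded by all nodes.

\emph{Source code.} There are $M$ rounds. In each round, each sensor $i$ in turn quantizes its block with a random codebook for the variable $V=S_i+V'$, where $V'$ is fresh Gaussian noise of variance $MN/s$. Each round raises the parameter of the test channel by $s/M$, so the final distortion is $D_a(s)$.

We use the standard binning result \cite{WZ}, \cite[Chs.~11--12]{EK}. A node that knows the earlier codewords, with test variables $\mathbf V$, and the samples of sensor $j$ recovers the new codeword from independent random bin indices of total rate above $I(S_i;V|\mathbf V,S_j)$. In a round that starts at parameter $y$, this rate is at most $\frac s{2MN}\Var(\xi_i|\xi_j)$. Without the samples it is at most $\frac s{2MN}\Var\xi_i$.

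Put $b_\ell=\frac s{2MN}v_i(y,\ell)$. Sensor $i$ first sends a bin index of rate slightly above $b_U$, which we call a \emph{seed}. Then, for $\ell=U,\dots,1$, a further bin index of rate $b_{\ell-1}-b_\ell$ is sent in \emph{layer} $\ell$. Before layer $\ell$, the rate delivered exceeds $b_\ell$. Hence a predetermined group of $g_\ell$ sensors knows the codeword and can compute this index. After layer $1$, all nodes know the codeword. As $M\to\infty$, the total rate of the seeds can be made to approach $Q(U)$, and that of layers $\ell,\dots,U$ approaches $Q(\ell-1)-Q(U)$.

\emph{Seeds.} We use amplify-and-forward \cite{GV}. Sensor $i$ transmits with power $P$. In the next channel use, every other sensor sends its received signal multiplied by $(P/(N(1+h_u^2P)))^{1/2}$. The gains are positive, so the relayed signals add coherently at every node, with signal-to-noise ratio at least $cNP^2/(1+P)\ge c\rho^{2\epsilon}$. For large $N$, this broadcasts $\epsilon L/4$ nats per channel use. A fraction $\tau$ of the channel uses slightly above $4Q(U)/(\epsilon KL)$ carries the seeds, and $\tau<1$ by (\ref{eq:cond}).

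\emph{Layers.} In the remaining channel uses, all layer messages are superposed with independent Gaussian codebooks. Layer $\ell$ has power $Pe^{-\ell}$, divided among its messages in proportion to their rates. Each message is sent with equal amplitudes by its $g_\ell$ sensors.

A node subtracts the messages that it knows. Consider a set of the other messages that makes up a fraction $f_\ell$ of the total rate $r_\ell$ of each layer. It is received with power at least $\sum_\ell f_\ell h_l^2\rho e^{-2\ell}$. By the Gaussian multiple access theorem \cite[Ch.~4]{EK}, decoding succeeds if, for all nonzero $f\in[0,1]^U$,
\begin{align*}
\sum_\ell f_\ell r_\ell<\frac K2(1-\tau)\log\Big(1+\sum_\ell f_\ell h_l^2\rho e^{-2\ell}\Big).
\end{align*}
By concavity, it suffices to check the nonzero $f\in\{0,1\}^U$. Let $\ell$ be the first index with $f_\ell=1$. Up to an arbitrarily small error, the left side is at most $Q(\ell-1)$. The right side is at least $\frac K2\log(h_l^2\rho)-K\ell-\frac K2\tau L$. Thus (\ref{eq:cond}) suffices. With random codebooks, the error bound holds for each tuple of messages, so dependence among the messages is harmless.

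\emph{Schedule.} A source block generates a fixed finite list of messages. Send message $j$ of source block $b$ in channel block $b+j$. Each channel block then contains at most one message of each kind, and the senders know it beforehand. Let the length of the blocks, and then their number, tend to infinity. The codewords can be taken to have bounded power. Decoding errors and the last few blocks then affect neither the power constraint nor the limiting distortion.
\end{IEEEproof}

The next lemma shows that large groups exist, without using any regularity in $t$.

\begin{Lem}\label{lem:cover}
Let $m\ge1$, $T_m=\sum_{k>m}\mu_k$ and $\nu(y)=\max_i\Var\xi_i$. Then
\begin{align*}
\frac1N\sum_iv_i(y,\ell)\le25e^{-\ell/m}D_a(y)+6T_m+4e^{-\ell/2}\nu(y).
\end{align*}
\end{Lem}
\begin{IEEEproof}
Put $z=5e^{-\ell/(2m)}$ and $g=g_\ell$. The claim is trivial if $z\ge1$, and the left side is zero if $g=1$. So assume that $z<1$ and $g\le2Ne^{-\ell}$.

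Write $\xi=\xi'+\xi''$, where $\xi'$ is the projection on the top $m$ eigenvectors of $\Sigma$. The two parts are independent. The variables $\xi_i'$ lie in a subspace of $L^2$ of dimension at most $m$. Its unit sphere can be split into at most $(5/z)^m=e^{\ell/2}$ sets of diameter at most $z$. Classify the sensors by the direction of $\xi'_i$, placing zero vectors arbitrarily. Sort each class by decreasing $\Var\xi'_i$, and cut it into consecutive batches of $2g$ sensors, of which the last may be shorter.

The first batches contain at most $4Ne^{-\ell/2}$ sensors in all, and each of these contributes at most $\nu(y)$. Let $i$ be in a later batch and $j$ in the preceding one. Let $\kappa\le1$ be the ratio of the standard deviations of $\xi_i'$ and $\xi'_j$, with $0/0=0$. Then
\begin{align*}
\Var(\xi_i-\kappa\xi_j)\le z^2\Var\xi_i'+2\Var\xi_i''+2\Var\xi_j''.
\end{align*}
For at least $g$ such $j$, $\Var\xi_j''$ is at most twice its average over that batch. Now sum over $i$, using $\sum_i\Var\xi_i''\le NT_m$.
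\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
Write $R=R_a(s)$.

\emph{Finite rank $r$.} Here $T_r=0$. By (\ref{eq:eig}), $\mu_r$ is bounded away from zero, so $\nu(y)\le C/(1+y\mu_r)\le CD_a(y)$. Lemma~\ref{lem:cover} gives $Q(\ell)\le\min(1,Ce^{-c\ell})R$.

Take $U=\lceil R/(2K)\rceil$, so that $Q(U)\le C$. For $\ell<U$, either $\ell\le C$, or both $Q(\ell)$ and $K\ell$ are at most $R/2$. Hence the left side of (\ref{eq:cond}) is at most $R+C$. We may therefore take $R=\frac K2L-O(1)$, which gives $D_a(s)=O(\rho^{-K/r})$. Least squares recovers $G$ from the estimated samples with error of the same order.

\emph{Infinite rank.} Let $\tilde D=\tilde D(C_u^N)$, with water level $\theta$. Let $\Lambda=2\exp(1+94K/\epsilon)$, and let $m$ be the number of $\mu_k\ge\Lambda\theta$. Since $\theta\to0$, (\ref{eq:eig}) shows that $m\to\infty$. Take $s=m/(\Lambda\tilde D)$. We have $T_m\le\Lambda\tilde D$ and $\tilde D\ge m\theta$, so $sT_m\le m$ and $s\le1/(\Lambda\theta)$. Consequently,
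\begin{align}
D_a(s)&\le m/s+T_m\le2\Lambda\tilde D,\label{eq:Dbound}\\
R&\le\frac12\sum_{k\le m}\log\frac{2\mu_k}{\Lambda\theta}+\frac m2\le C_u^N-\frac{47Km}\epsilon.\label{eq:Rbound}
\end{align}

The top $8K$ eigenvalues give $R_a(y)\ge4K\log y-C_0$ for all $y>0$ and large $N$, with a constant $C_0>0$. Take $U=\lceil(R+C_0)/(2K)\rceil$ and $y_\ell=\min(s,e^{\ell/2})$. Then $y_U=s$, and $R_a(y_\ell)\ge2K\ell-C_0$ for every $\ell<U$. Use Lemma~\ref{lem:cover} with $\nu(y)\le C$ for $y\le y_\ell$, and use $v_i(y,\ell)\le\Var\xi_i$ for $y>y_\ell$. This gives
\begin{align*}
Q(\ell)\le R-(1-25e^{-\ell/m})R_a(y_\ell)+3m+C.
\end{align*}
If $4m<\ell<U$, then $25e^{-\ell/m}<1/2$, so $Q(\ell)+K\ell\le R+3m+C$. If $\ell\le4m$, then $Q(\ell)+K\ell\le R+4Km$. Moreover,
\begin{align*}
Q(U)\le25Re^{-R/(2Km)}+3m+C\le22Km+C.
\end{align*}
The left side of (\ref{eq:cond}) is thus at most $R+46Km/\epsilon+C$. Since $m\to\infty$, (\ref{eq:Rbound}) shows that (\ref{eq:cond}) holds for large $N$. The theorem follows from (\ref{eq:Dbound}) and (\ref{eq:step}).
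\end{IEEEproof}

\subsection{The Class of Gaussian Random Processes in $\mathcal H_\alpha$}
Let $m(\theta)$ be the number of eigenvalues $\lambda_k\ge\theta$.

\begin{Theo}\label{thm:holder}
Let $S\in\mathcal H_\alpha$ have infinite rank, where $\alpha>0$ is arbitrary, and let $N^{-1/2+\epsilon}\le P\le N^{O(1)}$. Then
\begin{align}
\limsup_{N\to\infty}D^N/D_l^N\le1.47.
\end{align}
If also $m(\theta/2)/m(\theta)\to1$ as $\theta\to0$, then $D^N/D_l^N\to1$.
\end{Theo}

The last condition holds, for example, when $\log(1/\lambda_k)\sim ck^b$ for some $b>0$. We first compare the test channel with centralized compression.

\begin{Lem}\label{lem:147}
For every $s>0$, $D_a(s)\le1.47\,\tilde D(R_a(s))$.
\end{Lem}
\begin{IEEEproof}
Scale so that the water level at rate $R_a(s)$ is $1$. It suffices to sum the inequality
\begin{align*}
\frac\mu{1+s\mu}+\frac{0.47}s\big[\log(1+s\mu)-\log^+\mu\big]\le1.47\min(\mu,1)
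\end{align*}
over the eigenvalues, because the brackets add up to zero. For $\mu\le1$, it follows from $\log(1+s\mu)\le s\mu$. For $\mu\ge1$, put $z=s\mu/(1+s\mu)$. The left side equals $(z+0.47\log(s/z))/s$, which is convex in $z$. It remains to check the endpoint $z=1$, that is, $1+0.47\log s\le1.47s$. The worst case is $s=47/147$, where this reads $0.53\le0.47\log(147/47)=0.535\ldots$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:holder}]
At least $g_\ell$ sensors lie within distance $2e^{-\ell}$ of any sensor, so $v_i(y,\ell)\le Ce^{-\alpha\ell}$. With $y_\ell=\min(s,e^{\alpha\ell})$, it follows that
\begin{align*}
Q(\ell)\le R_a(s)-R_a(y_\ell)+C.
\end{align*}
The top $\lceil2K/\alpha\rceil$ eigenvalues give $R_a(e^{\alpha\ell})\ge K\ell-C$. For $U=\max(1,\lceil\alpha^{-1}\log s\rceil)$, the left side of (\ref{eq:cond}) is therefore at most $R_a(s)+C$. So there is a constant $C_1$ such that $D_a(s)$ is achievable whenever
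\begin{align}
R_a(s)\le C_u^N-C_1. \label{eq:gap}
\end{align}

The derivative of $-\log D_p(R)$ is $2\theta/D_p(R)\le2/m(\theta)$, which tends to zero as $R\to\infty$. Hence $D_p(C_u^N-C_1)\sim D_l^N$ and $D_l^N=N^{-o(1)}$, whereas $\omega_N=O(N^{-\alpha})$. The first claim follows from Lemma~\ref{lem:147} and (\ref{eq:step}).

For the second claim, let $\theta$ be the water level of $D_l^N$, fix $\gamma>1$, and take $s=1/(\gamma\theta)$. Then $\sum_k\lambda_k/(1+s\lambda_k)\le\gamma D_l^N$ and
\begin{align*}
\sum_k\log(1+s\lambda_k)\le{}&2C_u^N-m(1/s)\log\gamma\\
&+\sum_k\min\big(s\lambda_k,(s\lambda_k)^{-1}\big).
\end{align*}
The number of $k$ with $s\lambda_k\in[2^j,2^{j+1})$ is $o(m(1/s))$ for each integer $j$. For large $s$ it is at most $2^{|j|/2}m(1/s)$ for all $j$. By dominated convergence, the last sum is $o(m(1/s))$.

Infinite rank implies $s=N^{o(1)}$. By (\ref{eq:eig}), replacing $\lambda_k$ with $\mu_k$ changes the rate by $o(1)$ and the distortion by $o(D_l^N)$. Since $m(1/s)\to\infty$, (\ref{eq:gap}) holds for large $N$. Now let $\gamma\downarrow1$.
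\end{IEEEproof}

\subsection{Finite-Rank Processes Without Listening}
We now show that Theorem~\ref{thm:lower}(a) has the right threshold and, for large enough rank, the right form.

\begin{Theo}\label{thm:nl}
Let $S\in\mathcal H_\alpha$ have finite rank $r>K$, and let $P\ge P_0$ for a constant $P_0>0$.

(a) If $\alpha>1/2$, then $\Dnl=\Theta(D_l^N)$.

(b) If $2\alpha r\ge K$, then $\Dnl\le D_l^N(\log\rho)^{O(1)}$.
\end{Theo}

Fix $r$ points at which the vectors $a(t)$ are linearly independent. Call the nearest sensors \emph{leaders}, and call their samples $\zeta_1,\dots,\zeta_r$. For large $N$, these have bounded densities and determine $G$ linearly with bounded coefficients.

Suppose that $g$ sensors agree on a number $x$. By sending $x/(gh_{i0})$, they deliver it with total power at most $Cx^2/g$. The next lemma repairs occasional disagreements.

\begin{Lem}\label{lem:repair}
Let $\Delta=\rho^{-K/(2r)}L^{O(1)}$. Suppose that a code of block length one without listening has power at most $P/4$. Suppose that, on an event $\Omega$ of probability at least $1-L^{-6}$, each sum $\sum_ih_{i0}X_i$ is an integer, and that the collector has estimates with $\E[(\zeta_j-\hat\zeta_j)^21_\Omega]\le\Delta^2$. Then $\Dnl=O(\Delta^2)$.
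\end{Lem}
\begin{IEEEproof}
Let $V_j=\lfloor\zeta_j/(L^3\Delta)\rfloor$. The same function of $\hat\zeta_j$ equals $V_j$ unless $|\zeta_j-\hat\zeta_j|>L\Delta$ or $\zeta_j$ is within $L\Delta$ of a cell boundary. Both events have probability $O(L^{-2})$. Since $\log\E V_j^2=O(L)$, Fano's argument gives $H(V_j|\hat\zeta_j)=O(1/L)$.

Run the code over a long block. In the first channel use of each realization, the leaders take turns to add a binary symbol that arrives as $\pm\kappa$, where $\kappa=\min(1/4,h_l\sqrt{P_0}/2)$. The total power remains at most $P$. Modulo $1$, the collector sees $\pm\kappa+Z$ plus an i.i.d.\ interference that vanishes with probability at least $1-L^{-6}$. Random codes, drawn independently of the source, achieve a rate on this channel that is bounded away from zero.

For large $N$, the leaders can thus send Slepian--Wolf bin indices \cite[Ch.~10]{EK} of their sequences $V_j$. The collector decodes these indices, subtracts the binary symbols, forms $\hat\zeta_j$, and recovers $V_j$. It then moves $\hat\zeta_j$ to the nearest point of the cell $V_j$. The mean squared error is at most $\Delta^2+L^{-6}(L^3\Delta)^2=2\Delta^2$. If the reconstructed block is clipped to a ball of radius $C\sqrt n$, block errors contribute nothing in the limit.
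\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:nl}]
(a) Fix $\gamma\in(\frac1{2\alpha},1)$ and a small $c_0>0$. Put
\begin{align*}
b=\lfloor(c_0\rho)^{1/(2r)}\rfloor,\quad M=b^K,\quad H=\lceil M^{1-\gamma}\rceil.
\end{align*}
Cluster $j$ consists of the $g=\lceil NM^{-2\gamma}\rceil$ sensors nearest to leader $j$. Their samples differ from $\zeta_j$ by at most $CM^{-2\alpha\gamma}\|G\|$. Let $\bar\zeta_j$ be their average.

For $k\le K$, each member of cluster $k$ writes $\lfloor MS_i\rfloor=Hc_k+f_k$ with integers $c_k$ and $0\le f_k<H$. For $j>K$, each member of cluster $j$ applies the optimal $M$-level quantizer for $\zeta_j$, whose mean squared error is $O(M^{-2})$. It writes the index in base $b$, with digits $d_{j,1},\dots,d_{j,K}$. All members agree with their leaders except with probability at most
\begin{align*}
CM^{1-2\alpha\gamma}L+\Pr(\|G\|>L)=o(L^{-6}).
\end{align*}

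In channel use $k$, the network delivers
\begin{align*}
3b^r\bar\zeta_k-3b^{r-K}(M\bar\zeta_k-Hc_k)+f_k+3H\sum_{j>K}b^{j-K-1}d_{j,k}.
\end{align*}
Since $\mu_r\ge c$, we can write $\bar\zeta_k=\sum_iw_iS_i$ with $\sum_iw_i^2\le C/N$. So all $N$ sensors together deliver the first term uncoded, with power at most $Cb^{2r}/N$. The other terms are sent by their clusters, each member using $S_i$ in place of $\bar\zeta_k$. These terms are bounded by $Cb^{r-K}H$, so their power is at most $Cb^{2r-2K}H^2/g\le Cb^{2r}/N$. For small $c_0$, the total is at most $P/4$.

When the clusters agree, the analog parts cancel. The delivered value is then the integer
\begin{align*}
3H\Big(b^{r-K}c_k+\sum_{j>K}b^{j-K-1}d_{j,k}\Big)+f_k.
\end{align*}
If the noise satisfies $|Z|<H$, which fails with probability $o(L^{-6})$, the collector reads off $c_k$, the digits $d_{j,k}$, and $f_k+Z$. Lemma~\ref{lem:repair} applies with $\Delta=C/M=O(\rho^{-K/(2r)})$.

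(b) Let $J$ be the largest integer with $2^{rJ/K}\le\sqrt\rho\,L^{-3-4/\alpha}$. Take the first $J$ binary digits of the fractional part of each $(\zeta_j+L)/(2L)$. List these $rJ$ bits by increasing depth $l$, and deal them in turn to the $K$ channel uses. In each use they form the binary expansion of an integer, which is multiplied by $\lceil L\rceil$.

A bit of depth $l$ has weight at most $CL2^{r(J-l)/K}$. It is computed and sent by the $\lceil N(2^{-l}L^{-8})^{1/\alpha}\rceil$ sensors nearest to its leader. Since $2r/K\ge1/\alpha$, its power is at most $CPL^{-4}$. There are $O(L)$ bits, so by the triangle inequality the total power is $O(PL^{-2})$.

The probability that $\|G\|\le L$ and the senders of a given bit of depth $l$ disagree is $O(L^{-8}+2^{-l}L^{-7})$. Hence, except with probability $O(L^{-7})$, all senders agree, all $|\zeta_j|<L$, and rounding removes the noise. Lemma~\ref{lem:repair} applies with $\Delta=2L2^{-J}$.
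\end{IEEEproof}

\section{Conclusion}
For $P(N)\ge N^{-1/2+\epsilon}$, the lower bound of \cite{LU} is tight up to a constant factor and the sampling error for every Gaussian process with continuous autocorrelation. For Lipschitz processes of infinite rank and polynomial power, no converse can asymptotically improve it by a factor larger than $1.47$.

Listening and long blocks are both needed for this generality. Let $\alpha<1/2$, let $S\in\mathcal B_\alpha$ have rank $r>\max(2K,K/(2\alpha))$, and let $P=P_{\rm tot}$ or $P=NP_{\rm ind}$. Then, for every fixed $n$,
\begin{align*}
\frac{D^N}{D_l^N}=\Theta(1),\quad\frac{\Dnl}{D_l^N}=(\log N)^{\Theta(1)},\quad\frac{D_n^N}{D_l^N}=N^{\Theta(1)}.
\end{align*}
For $\alpha>1/2$, the middle ratio is bounded. We have not determined the exponents in the last two ratios, the behavior at $\alpha=1/2$, or the best constant in Theorem~\ref{thm:holder}.

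\end{document}
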